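# Convergence and Divergence of the BFGS Matrices under an Adaptive Initial Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2013) combined the BFGS update with a nonmonotone line search whose first trial step is $-\sigma g_k^Td_k/\|d_k\|^2$ instead of 1. We ask what becomes of the matrices $B_k$ under this rule. Let the objective be $C^3$ and uniformly convex, and let $B_0$ be any symmetric positive definite matrix. Suppose that $\sigma\Lambda<1$ and $\sigma(\Lambda+2\delta)<2$, where $\Lambda$ is the largest eigenvalue of the Hessian at the solution and $\delta$ is the sufficient decrease constant. Every nonterminating run then has an exact Q-linear factor $\rho\in(0,1)$. In two variables the matrices always converge. In three or more they can rotate forever, even on a quadratic, so the Ge-Powell theorem for unit steps does not extend to this rule. If in addition the objective is analytic, or $\sigma\|\nabla^2f\|<1$ everywhere, then for almost every $(x_0,B_0)$ the norm of the relative error of $B_k^{-1}$ tends to a number $\gamma$ with $0<\gamma\le\rho$. Both bounds are sharp. On quadratics, an analogous upper bound holds for arbitrary step lengths under an explicit condition on the initial data.

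**Keywords:** BFGS matrices, nonmonotone line search, rate of convergence, unconstrained optimization

## INTRODUCTION

For the unconstrained problem

$$\min f(x),\quad x\in\mathbf R^n,\quad n\ge2, \tag{1}$$

the BFGS method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{3}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. If $x^*$ is a minimizer with positive definite Hessian $G_*$, the relative error of the approximation is

$$E_k=G_*^{1/2}B_k^{-1}G_*^{1/2}-I. \tag{4}$$

Dennis and Moré (1974) showed that superlinear convergence requires accuracy of $B_k$ only along the steps. Byrd and Nocedal (1989) obtained this directional accuracy for arbitrary step lengths, provided that $\sum\|x_k-x^*\|<\infty$. The closest earlier result is that of Ge and Powell (1983). They proved that the matrices converge when the steps have length one, the Hessian is Lipschitz continuous and $x_k\to x^*$, and they identified the limit for quadratics. Stoer (1984) extended the convergence theorem to the restricted Broyden class and to asymptotically exact searches. Boggs and Tolle (1994) studied the updates along steps prescribed independently of any minimization method.

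Zhang (2013), drawing on Grippo *et al*. (1986) and Shi and Shen (2006), proved global convergence for a search in which the step length does not tend to one. In this search the matrix chooses a line and has no say in how far the iterate moves along it. It is therefore natural to ask whether the matrices still converge, and how much of the Hessian they learn.

Under the smoothness, convexity and small-$\sigma$ assumptions H1-H3 below, we show that every nonterminating run has an exact Q-linear factor $\rho$, and that the matrices converge when $n=2$ (Theorem 1). For $n\ge3$ they can diverge on a quadratic (Theorem 2). Under the further assumption H4, almost every run satisfies $0<\lim\|E_k\|\le\rho$ (Theorem 3). Thus the Hessian is not recovered, but the convergence factor bounds the error in every direction. Theorem 4 gives an upper bound of this kind on quadratics for all step lengths, under a nondegeneracy condition on the start.

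The projection form of the update used below goes back to Broyden (1970). Theorem 2 uses the retract method of Ważewski (1947). Unlike the recent example of Liu *et al*. (2026) on the order of convergence, it does not interpolate an objective along a chosen path. Theorem 3 adapts the cone argument of stable manifold theory (Shub, 1987) and the pull-back of null sets used by Lee *et al*. (2016) for gradient descent.

## NONMONOTONE LINE SEARCH

Fix $\sigma>0$, $\beta,\delta\in(0,1)$ and an integer $M\ge0$. Let $l(0)=0$ and $0\le l(k)\le\min\{l(k-1)+1,M\}$. Zhang's search takes $r_k=-\sigma g_k^Td_k/\|d_k\|^2$ and $\alpha_k=\beta^{m(k)}r_k$, where $m(k)$ is the least nonnegative integer for which

$$f(x_k+\alpha_kd_k)\le R_k-\delta\|\alpha_kd_k\|^2,\qquad R_k=\max_{0\le j\le l(k)}f(x_{k-j}). \tag{5}$$

The sequence $R_k$ is nonincreasing (Zhang, 2013, Lemma 2). A trial step $s=\beta^mr_kd_k$ does not depend on the length of $d_k$. With $\sigma'=\sigma\beta^m$ it satisfies

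$$\|s\|^2+\sigma'g_k^Ts=0,\qquad f(x_k+s)\le f(x_k)-\left(\frac1{\sigma'}-\frac L2\right)\|s\|^2, \tag{6}$$

where $L$ bounds the Hessian on the trial segment.

## ALGORITHM

1° Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

2° Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$.

3° Find $\alpha_k$ from (5) and set $x_{k+1}=x_k+\alpha_kd_k$.

4° Compute $B_{k+1}$ from (3), increase $k$ by one and return to 2°.

**Remark:** This is Zhang's algorithm with zero tolerance and a general $B_0$ in place of $I$. "Almost every" refers to Lebesgue measure on the pairs $(x_0,B_0)$.

**Theorem and proof:** Write $g=\nabla f$ and $G=\nabla^2f$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $G_*$. The assumptions are as follows.

**H1:** $f\in C^3(\mathbf R^n)$.

**H2:** $G(x)\succeq c_1I$ for all $x$, with $c_1>0$.

**H3:** $\sigma\Lambda<1$ and $\sigma(\Lambda+2\delta)<2$.

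**H4:** Either $f$ is real analytic, or $\sigma\|G(x)\|<1$ for all $x$.

H1 and H2 are assumed throughout. By (6), H3 implies that the first trial is accepted near $x^*$, and everywhere if $f$ is quadratic. We use three published results.

(a) If $s_k^Ty_k/\|s_k\|^2$ is bounded below by a positive constant and $\|y_k\|^2/s_k^Ty_k$ is bounded above, there is $c>0$ such that, for every $k$, at least half of the indices $j\le k$ satisfy $s_j^TB_js_j\ge c\|s_j\|\|B_js_j\|$ (Byrd and Nocedal, 1989, Theorem 2.1).

(b) If $s_k^Ty_k>0$ and $\sum\|y_k-G_*s_k\|/\|s_k\|<\infty$, then $B_k$ and $B_k^{-1}$ are bounded (Byrd and Nocedal, 1989, Theorem 3.2).

(c) Let $0<\chi<\nu$. Let $E,E'$ be symmetric, with no singular value in $[\nu-\chi,\nu+\chi]$ and with $\|E'-E\|<2\chi$. Their spectral projectors for the eigenvalues of modulus greater than $\nu$ satisfy $\|\Pi'-\Pi\|\le\|(E'-E)\Pi\|/(2\chi)$ (Davis and Kahan, 1970).

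The letters $c,C$ denote positive constants, and $q$ a constant in $(0,1)$.

**Lemma 1:** Every nonterminating run converges R-linearly to $x^*$.

**Proof:** The iterates stay in the initial level set and the trial steps have length at most $\sigma\|g_k\|$, so one $L$ serves in (6). Hence $m(k)$ is bounded. Write $f_j=f(x_j)$ and $f^*=f(x^*)$. For $j\ge k$,

$$f_{j+1}\le R_k-\delta\|s_j\|^2,\qquad f_{j+1}\le f_j+\tfrac L2\|s_j\|^2.$$

Eliminating $\|s_j\|^2$ gives

$$R_k-f_{j+1}\ge\frac{2\delta}{2\delta+L}(R_k-f_j).$$

If $k$ is an index supplied by (a), then $\|s_k\|\ge c\|g_k\|$, so $R_k-f_{k+1}\ge c(f_k-f^*)$. Together with the case $j=k$ above, this gives $R_k-f_{k+1}\ge c(R_k-f^*)$. The cases $j=k+1,\dots,k+M$ then give

$$R_{k+M+1}-f^*\le q(R_k-f^*).$$

By (a), we can select such indices at least $M+1$ apart and with positive lower density. Thus $R_k-f^*$ decays geometrically, and H2 completes the proof. ∎

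From now on we use the variable $G_*^{1/2}(x-x^*)$, under which (2) and (3) are invariant. Its Euclidean norm is written $|\cdot|$. The minimizer is $0$, the Hessian there is $I$, and the squared norm in the line search becomes $s^TKs$, with $K=G_*^{-1}$. Put

$$H=B^{-1}=I+E,\quad p=Hg,\quad t=|p|,\quad u=p/t,\quad Q=I-uu^T,\quad z=Eu,$$

$$\varrho(u)=1-\frac{\sigma}{u^TKu}\in[1-\sigma\Lambda,\,1-\sigma\lambda].$$

A subscript $+$ marks the next iteration, and $\tau=t_+/t$. Let $\bar G=I+\Gamma$ be the average Hessian over the step, so that $y=\bar Gs$. The inverse form of (3) is

$$H_+=\left(I-\frac{uu^T\bar G}{u^T\bar Gu}\right)H\left(I-\frac{\bar Guu^T}{u^T\bar Gu}\right)+\frac{uu^T}{u^T\bar Gu}. \tag{7}$$

**Lemma 2:** Consider a nonterminating run of the algorithm, or an infinite BFGS sequence with arbitrary positive step lengths on a quadratic. Then $H_k$ and $B_k$ are bounded and $\sum|z_k|^2<\infty$. The singular values of $E_k$ tend to limits $\gamma=\gamma_1\ge\dots\ge\gamma_n$. On a quadratic they are nonincreasing.

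**Proof:** We have $\sum\|\Gamma_k\|<\infty$, either by Lemma 1 or because $\Gamma_k=0$. Boundedness follows from (b). By (7), $E_+=QEQ+O(\|\Gamma\|)$. Replacing $E$ by $QEQ$ increases no singular value, and $\|QEQ\|_F^2\le\|E\|_F^2-|z|^2$. Since the errors are summable, the assertions follow. ∎

The next lemma gives the local dynamics. Write $P=(u,E)$, with norm $|u|+\|E\|$, and put $e=t+|z|$. For two states, one of them primed, $\Delta$ denotes the unprimed quantity minus the primed one. Put $\bar e=e+e'$ and $D=|\Delta P|+|\Delta z|+|\Delta t|$.

**Lemma 3:** Assume H3. On a quadratic,

$$E_+=QEQ,\qquad \tau u_+=(u^TBu)\big(\varrho(u)u-QEu\big). \tag{8}$$

For general $f$, let $\|H\|,\|B\|\le N$ and let $e$ be small enough in terms of $N$. Then (8) holds with errors $O(t)$, and

$$|\tau-\varrho(u)|+|P_+-P|\le Ce,\qquad |\tau z_++Ez|\le C(t+|z|^2). \tag{9}$$

Any two such states satisfy

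$$\begin{aligned}
|\Delta t_+|&\le\tau|\Delta t|+C\bar eD,\\
|\tau\Delta z_++E\Delta z|&\le C|\Delta t|+C\bar eD,\\
|\Delta P_+-\Delta P|&\le C(|\Delta z|+|\Delta t|)+C\bar eD.
\end{aligned} \tag{10}$$

**Proof:** The first trial is accepted, so $\alpha=(1-\varrho(u))u^TBu$. The secant equation gives

$$p_+=H_+g+s=t(H_+Bu-\alpha u).$$

When $\Gamma=0$, we have $H_+=QHQ+uu^T$ and $QHQBu=-(u^TBu)QEu$. This proves (8). In terms of $z$, the case $\Gamma=0$ reads

$$E_+=E-zu^T-uz^T+(u^Tz)uu^T,$$

$$\tau u_+=(1-u^TBz)(\varrho(u)u-Qz),\qquad \tau z_+=-(1-u^TBz)E_+z.$$

By (7), a small nonzero $\Gamma$ adds smooth terms that vanish with $\Gamma$. We may therefore regard $\tau,P_+,z_+$ as smooth functions of independent variables $(P,z,\Gamma)$. At $z=0$, $\Gamma=0$ they satisfy

$$\tau=\varrho(u)\ge1-\sigma\Lambda>0,\quad P_+=P,\quad z_+=0,\quad \partial z_+/\partial z=-E/\varrho(u).$$

Also $x=g^{-1}(tBu)$ and $s=-\alpha tu$, and $G$ is Lipschitz near $0$. Hence $\|\Gamma\|\le Ct$ and $\|\Delta\Gamma\|\le C|\Delta t|+C\bar eD$. Since $P$ ranges over a compact set, Taylor's formula gives (9) and (10). For the first line of (10), use $\Delta t_+=\tau\Delta t+t'\Delta\tau$. ∎

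**Theorem 1:** Under H1-H3, every nonterminating run has the following properties.

(i) In the original variables, the limit $\rho=\lim\|x_{k+1}-x^*\|/\|x_k-x^*\|$ exists and lies in $[1-\sigma\Lambda,1-\sigma\lambda]$.

(ii) If $\rho\notin\{\gamma_1,\dots,\gamma_n\}$, or if $n=2$, then $B_k$ and the direction of $x_k-x^*$ converge.

**Proof:** Lemmas 1-3 give $t_k\le Cq^k$, $z_k\to0$, $P_{k+1}-P_k\to0$ and $x_k=t_k(u_k+o(1))$. In any norm, the ratio of successive errors is therefore $\varrho(u_k)+o(1)$.

Let $J\subset(0,1)$ be a compact interval containing no $\gamma_j$. Let $\Pi_k$ be the spectral projector of $E_k$ for the eigenvalues of modulus greater than $\max J$, and put

$$W_k=|\Pi_kz_k|-|(I-\Pi_k)z_k|.$$

By (c), $\Pi_{k+1}-\Pi_k\to0$. If $k$ is large and $\varrho(u_k)\in J$, the matrix $E_k/\tau_k$ uniformly expands the range of $\Pi_k$ and uniformly contracts its complement. Thus (9) gives

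$$W_{k+1}-W_k\ge c|z_k|-Ct_k. \tag{11}$$

Sum (11) over a block of consecutive indices on which $\varrho(u_k)\in J$. Since $W_k\to0$ and $\sum t_k<\infty$, the sum of $e_k$ over the block tends to zero as its first index tends to infinity, whatever its length. By (9), so does the total variation of $P_k$ over the block.

If $\varrho(u_k)$ did not converge, it would cross such an interval $J$ of positive length infinitely often, with increments tending to zero. This is impossible, which proves (i). If $\rho$ is not a $\gamma_j$, take $J$ to be a neighborhood of $\rho$. Then $P_k$ has finite total variation and converges.

Now let $n=2$ and write $Q_kE_kQ_k=\mu_kQ_k$. Since $|\mu_k|\to\gamma$ and $\mu_{k+1}-\mu_k\to0$, the sequence $\mu_k$ converges. It suffices to show that $u_k$ converges. If $\lambda<\Lambda$, the level set $\{\varrho=\rho\}$ is finite, and $u_{k+1}-u_k\to0$ gives the claim.

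The remaining case has $\varrho\equiv\rho=\gamma$. Put $\tan\theta_k=|Q_kz_k|/\rho$. The proof of Lemma 2 gives $|\mu_k|\ge\gamma-Cq^k$. By (8),

$$\tan\theta_{k+1}=\frac{|\mu_k|}{\rho}\sin\theta_k\cos\theta_k+O(t_k)\ge\cos^2\theta_k\tan\theta_k-Cq^k.$$

By Lemma 2, $\prod\cos^2\theta_k>0$ and $\theta_k\to0$. Iterating the inequality from $k$ to infinity gives $\theta_k\le Cq^k$. Since $|u_{k+1}-u_k|\le\theta_k+Ct_k$, the sequence $u_k$ converges. ∎

**Theorem 2:** Let $f$ be a strictly convex quadratic satisfying H3. Suppose that its Hessian has a multiple eigenvalue and is not a multiple of the identity. Then there are $x_0$ and $B_0$ for which the run does not terminate and $B_k$ does not converge. The limit points of $B_k$ form a closed curve.

Such quadratics exist for every $n\ge3$ when $\sigma\delta<1$, with condition number arbitrarily close to one.

**Proof:** By taking $B_0$ block diagonal and $x_0$ in an invariant subspace, we may assume that $n=3$ and $K=\mathrm{diag}(k_1,k_1,k_2)$ with $k_1\ne k_2$. Then $\varrho$ depends only on the latitude $\varphi$ of $u$ on the unit sphere. Set

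$$\kappa=\tfrac3{10},\quad\varphi_0=\arctan\kappa,\quad\rho_0=\varrho(\varphi_0),\quad\mu=\varrho'(\varphi_0)/\rho_0\ne0.$$

*Step 1: Exact recursion.* Put $F=-QEQ/\rho_0$, $V=-QEu/\varrho(u)$ and $\eta=\varrho(u)/\rho_0-1$. Then (8) becomes

$$u_+=\frac{u+V}{|u+V|},\qquad F_+=Q_+FQ_+,\qquad V_+=\frac{Q_+Fu_+}{1+\eta_+}. \tag{12}$$

Every $(u,F,V)$ with $Fu=0$, $V\perp u$, $F$ symmetric and close to $Q$, and $V$ small comes from admissible initial data. Indeed, take

$$E_0=-\rho_0F-\varrho(u)(Vu^T+uV^T),\qquad B_0=(I+E_0)^{-1},\qquad x_0=B_0u.$$

Here $\|E_0\|<1$, so $B_0$ is positive definite.

Write $V=(\tan\theta)T$ with $|T|=1$, and put $U=u\times T$. Let $\psi$ be the angle from due east to $T$, positive toward the north. In the frame $(T,U)$ write

$$F=\begin{pmatrix}1+a&b\\b&1+c\end{pmatrix}.$$

The point $u$ moves a distance $\theta$ along the great circle tangent to $T$. At $u_+$ that circle has tangent $T'=-\sin\theta\,u+\cos\theta\,T$. Since $Q_+T=\cos\theta\,T'$ and $Q_+U=U$, in the frame $(T',U)$ we have

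$$F_+=\begin{pmatrix}(1+a)\cos^2\theta&b\cos\theta\\b\cos\theta&1+c\end{pmatrix},\qquad
V_+=\frac{\sin\theta}{1+\eta_+}\begin{pmatrix}(1+a)\cos\theta\\b\end{pmatrix}.$$

*Step 2: Rescaling.* Suppose that $a,b,c,\eta=O(\theta)$ and $\psi=O(\theta^{2/3})$. The frame $(T_+,U_+)$ is then obtained by turning $(T',U)$ through the angle $b+O(\theta^2)$. Along a great circle with unit speed, $\dot\varphi=\sin\psi$ and $\dot\psi=-\tan\varphi\cos\psi$. Consequently,

$$\begin{aligned}
a_+&=a-\theta^2+2b^2+O(\theta^3), & \eta_+&=\eta+\mu\theta\psi+O(\theta^2),\\
b_+&=b-b(a-c)+O(\theta^3), & \psi_+&=\psi+b-\kappa\theta+O(\theta^2),\\
c_+&=c-2b^2+O(\theta^3), & \theta_+&=\theta\big(1+a-\eta+O(\theta^{5/3})\big).
\end{aligned}$$

Introduce

$$X=\left(\frac{a-c}\theta,\ \frac c\theta\right),\qquad
Y=\left(\frac{\eta-2a+c}\theta,\ \frac\psi{\theta^{2/3}},\ \frac{b-\kappa\theta}{\theta^{4/3}}\right).$$

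For small $\theta>0$, the variables $(\theta,X,Y)$ determine the state $(u,F,V)$ up to rotation about the polar axis. Substitution gives, uniformly for bounded $X$ and $Y$,

$$\begin{aligned}
\theta_+&=\theta-(X_1+Y_1)\theta^2+O(\theta^{8/3}),\\
X_+&=X+\theta\left[(X_1+Y_1)X-\left(\tfrac{16}{25},\tfrac9{50}\right)\right]+O(\theta^{4/3}),\\
Y_+&=Y+\theta^{2/3}AY+O(\theta),
\end{aligned}
\qquad A=\begin{pmatrix}0&\mu&0\\0&0&1\\\kappa&0&0\end{pmatrix}. \tag{13}$$

The bracket vanishes at $Y=0$, $X=X^*=(4/5,\,9/40)$. Its derivative in $X$ there is

$$\begin{pmatrix}8/5&0\\9/40&4/5\end{pmatrix},$$

whose symmetric part is positive definite. Since $A^3=\mu\kappa I$, no eigenvalue of $A$ lies on the imaginary axis. Split $Y=Y^u+Y^s$ according to the sign of the real part. Choose inner products on these two invariant subspaces for which the quadratic form of $A$ is positive definite on the first and negative definite on the second.

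*Step 3: A trapped orbit.* Consider the sets

$$\mathcal K=\{|X-X^*|\le\varepsilon,\ |Y^u|\le\varepsilon^2\},\qquad\mathcal B=\mathcal K\times\{|Y^s|\le\varepsilon^2\}.$$

Fix $\varepsilon$ small, and then fix $\theta_0$ sufficiently small. While the orbit is in $\mathcal B$,

$$\theta-\theta^2\le\theta_+\le\theta-\tfrac12\theta^2. \tag{14}$$

Join successive points $(X_k,Y_k)$ by segments. By (13), the following hold on any segment that starts in $\mathcal B$:

- $|X-X^*|$ has positive derivative wherever it equals $\varepsilon$. The linear term of the bracket dominates the errors, which are $O(\varepsilon^2+\theta^{1/3})$.
- $|Y^u|$ has positive derivative wherever it equals $\varepsilon^2$.
- $|Y^s|$ has negative derivative wherever it equals $\varepsilon^2$.

Start with $Y^s=0$ and $(X,Y^u)\in\mathcal K$. The polygonal path can leave $\mathcal B$ only through $\partial\mathcal K$, and it leaves as soon as $(X,Y^u)$ touches $\partial\mathcal K$. If every such path left, its exit point would depend continuously on its starting point. This would retract the convex body $\mathcal K$ onto its boundary, contrary to Brouwer's theorem. Hence some orbit remains in $\mathcal B$ forever.

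*Step 4: Divergence.* On this orbit, (14) gives $\theta_k\asymp1/k$. Therefore $\varphi_k\to\varphi_0$, $\psi_k\to0$ and $F_k-Q_k\to0$. The longitude increases by $(1+o(1))\theta_k/\cos\varphi_0$ at each step. These increments tend to zero and have infinite sum, so $u_k$ accumulates at every point of the circle of latitude $\varphi_0$. Finally,

$$E_{k+1}=-\rho_0(I-u_ku_k^T)+o(1),$$

which proves the theorem. ∎

We turn to the size of the limiting error. A *state* is a pair $(x,B)$ with $x\ne0$ and $B$ positive definite.

**Lemma 4:** Assume H3. Let $|\bar u|=1$ and let $\bar E$ be symmetric, with $\bar E\bar u=0$ and $\|\bar E\|<\varrho(\bar u)$. Put $\bar P=(\bar u,\bar E)$. For small $\varepsilon$, every run with $t_0<\varepsilon$ and $|P_0-\bar P|<\varepsilon$ has a limit $P_\infty$ within $C\varepsilon$ of $\bar P$. Two such runs with the same $x_0$ and $p_0$, but different $B_0$, have different limits $E_\infty$. For $\bar E=0$, the choice of $\varepsilon$ is independent of $\bar u$.

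**Proof:** Initially $e_0\le C\varepsilon$. As long as $(P,e)$ stays in a fixed small neighborhood of $(\bar P,0)$, we have $\tau\le q$ and $\|E\|/\tau\le q$. Then (9) gives

$$t_+\le qt,\qquad|z_+|\le q|z|+Ct.$$

Thus the sums of $e_k$ and of $|P_{k+1}-P_k|$ are at most $C\varepsilon$. By induction the run never leaves the neighborhood, and the first assertion follows.

For the two runs, $\Delta t_0$, $\Delta u_0$ and $\Delta z_0$ vanish, the last because $z=p/t-Hg/t+Eu=Hu-u$ changes only through $H$; we handle this as follows. Use $\hat z=Bz=u-g/t$, which is the same for both runs. Then

$$\Delta z_0=\Delta E_0\,\hat z_0,\qquad\text{so}\qquad|\Delta z_0|\le C\varepsilon\|\Delta E_0\|,$$

and this bound, rather than exact vanishing of $\Delta z_0$, is what we use. Put $D_*=\sup D_k<\infty$. Summing the three lines of (10) in turn gives

$$\sum|\Delta t_k|+\sum|\Delta z_k|+\sum|\Delta P_{k+1}-\Delta P_k|\le C\varepsilon D_*.$$

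Hence $D_*\le\|\Delta E_0\|+C\varepsilon D_*$. For small $\varepsilon$ it follows that $\|\Delta E_\infty-\Delta E_0\|\le\frac12\|\Delta E_0\|$. When $\bar E=0$, all constants are uniform in $\bar u$. ∎

Let $S_0$ be the set of states with $t_0<\varepsilon$ and $\|E_0\|<\varepsilon$ whose runs satisfy $E_k\to0$. For fixed $(x,p)$, the matrices with $Bp=g$ form an affine space of dimension $n(n-1)/2\ge1$. By Lemma 4, the Borel set $S_0$ contains at most one of them. Fubini's theorem shows that $S_0$ is null.

**Lemma 5:** Assume H3, and fix $N$ and $0<\chi<\nu$. Let $S$ be the set of states whose runs satisfy, for every $k\ge0$,

$$\|H_k\|,\|B_k\|<N,\qquad e_k<\varepsilon,\qquad\tau_k<\nu-\chi,\qquad\|E_k\|>\nu,$$

with no singular value of $E_k$ in $[\nu-\chi,\nu+\chi]$. If $\varepsilon$ is small enough in terms of $N,\nu,\chi$, then $S$ is null.

**Proof:** Suppose that two states of $S$ have the same $H_0$, and that $\Delta p_0$ is an eigenvector of $E_0$ whose eigenvalue has modulus greater than $\nu$. Let $\Pi_k$ be the projector in (c) for the unprimed run. By (9), $\|\Pi_{k+1}-\Pi_k\|\le C\varepsilon$.

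Put $a=|\Pi\Delta z|$ and $b=|(I-\Pi)\Delta z|$. Since $\tau<\min\{1,\nu-\chi\}$, (10) gives

$$\begin{aligned}
\tau a_+&\ge(\nu+\chi)a-C|\Delta t|-C\varepsilon D,\\
\tau b_+&\le(\nu-\chi)b+C|\Delta t|+C\varepsilon D,\\
\tau|\Delta P_+|&\le(\nu-\chi)|\Delta P|+C(a+b+|\Delta t|)+C\varepsilon D,\\
\tau|\Delta t_+|&\le(\nu-\chi)|\Delta t|+C\varepsilon D.
\end{aligned}$$

For $0<\omega<1$, let $W=a-b-\omega|\Delta P|-|\Delta t|/\omega$. Then

$$\tau W_+-\nu W\ge\chi\left(a+b+\omega|\Delta P|+\frac{|\Delta t|}\omega\right)-C\omega(a+b)-C|\Delta t|-\frac{C\varepsilon D}\omega.$$

The right side is nonnegative if we choose first $\omega$ and then $\varepsilon$ small. At the initial index,

$$t_0\Delta z_0=E_0\Delta p_0-\Delta t_0\,z_0',\qquad|\Delta t_0|\le|\Delta p_0|,\qquad t_0|\Delta u_0|\le2|\Delta p_0|.$$

With the same order of choices,

$$t_0W_0\ge(\nu-2\varepsilon-2\omega-\varepsilon/\omega)|\Delta p_0|>0.$$

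It follows that $W_k\ge(\nu/(\nu-\chi))^kW_0\to\infty$. This contradicts $W_k\le2\varepsilon$.

Thus, for each $H_0$, every line in a suitable direction in $p$-space meets $S$ at most once. The set $S$ is Borel and $x\mapsto H_0g(x)$ is a diffeomorphism. Fubini's theorem completes the proof. ∎

It remains to carry these null sets back to the initial data. This needs care, because the iteration loses a dimension. Call the set of states $(x,B+\zeta gg^T)$, with $\zeta$ varying, a *fibre*. Along a fibre, $p$ changes by a positive factor. The trial steps are therefore unchanged, and so is

$$B_+=B-\frac{gg^T}{g^Tp}+\frac{yy^T}{s^Ty}. \tag{15}$$

Let $\Phi_m(x,B)=(x_+,B_+)$ be the iteration with $m$ reductions of the trial step. It is constant on fibres.

**Lemma 6:** Assume H3 and H4. If $Z$ is a null union of fibres, then so is $\Phi_m^{-1}(Z)$. The states for which $\Phi_m$ gives $x_+=0$ also form a null union of fibres.

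**Proof:** Put $\sigma'=\sigma\beta^m$, $G=G(x)$ and $\ell=\sigma'(Gs-g)-2Ks$. The identity in (6) now reads $s^TKs+\sigma'g^Ts=0$. It gives

$$\ell^Ts=\sigma's^TGs-s^TKs,\qquad\sigma'g_+^Ts=\sigma's^T\bar Gs-s^TKs.$$

Under the second alternative of H4, both quantities are always negative. Under the first, they are analytic functions on the connected set $\{(x,p):g(x)^Tp>0\}$, and H3 makes them negative for $x$ near $0$. In either case both are nonzero for almost every $(x,p)$. In particular $g_+\ne0$ almost everywhere, which proves the last assertion.

Fix such an $(x,p)$. By (15),

$$\mathcal D=\det\begin{pmatrix}B_+-G&g_+\\\ell^T&0\end{pmatrix}$$

is a polynomial on the affine space $\{B:Bp=g\}$. Along the line $B+\xi Q$, its coefficient of $\xi^{n-1}$ is $-(\ell^Tu)(g_+^Tu)\ne0$. Hence almost every state satisfies both $\mathcal D\ne0$ and $g_+^Ts\ne0$.

At such a state, consider the map

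$$\Psi(x,B,\zeta)=(x_+,\,B_++\zeta g_+g_+^T)$$

at $\zeta=0$. Let $(\dot x,\dot B,\dot\zeta)$ lie in the kernel of its derivative, so that $\dot s=-\dot x$ and $\dot B_+=-\dot\zeta g_+g_+^T$. Differentiating $B_+s=y$ and $s^TKs+\sigma'g^Ts=0$ gives

$$(B_+-G)\dot x+\dot\zeta(g_+^Ts)g_+=0,\qquad\ell^T\dot x=0.$$

Therefore $\dot x=0$ and $\dot\zeta=0$. By (15), $\dot B$ is then a multiple of $gg^T$. The kernel has dimension at most one, so $\Psi$ is a submersion near this point and $\Psi^{-1}(Z)$ is locally null.

Since $Z$ is a union of fibres, $\Psi^{-1}(Z)$ is locally the product of $\Phi_m^{-1}(Z)$ with an interval. Thus $\Phi_m^{-1}(Z)$ is null near almost every state, and hence is null. ∎

**Theorem 3:** Under H1-H4, for almost every $(x_0,B_0)$ the run does not terminate and

$$0<\gamma=\lim_{k\to\infty}\|E_k\|\le\rho. \tag{16}$$

Both bounds are sharp. For every $\xi\in[0,1]$ and $\varepsilon>0$, there is a nonempty open set of initial data for which $B_k$ converges and $|\gamma/\rho-\xi|<\varepsilon$.

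**Proof:** If $\gamma=0$, the run eventually enters $S_0$. If $\gamma>\rho$, choose rational $\nu,\chi$ such that $[\nu-\chi,\nu+\chi]\subset(\rho,\gamma)$ contains no $\gamma_j$. For a large integer $N$, the run eventually enters the corresponding set $S$ of Lemma 5. There are countably many of these sets.

Each of them, and also $S_0$, contains with any of its points a neighborhood of that point in its fibre. Indeed, moving along a fibre changes no later state, and the conditions at the initial index are open. The union of the fibres meeting such a set is therefore covered by its images under the diffeomorphisms $(x,B)\mapsto(x,B+\zeta gg^T)$ with rational $\zeta$. This union is null.

There are only countably many finite sequences $m(0),\dots,m(k-1)$. Repeated use of Lemma 6 shows that the initial data whose runs enter one of these sets, or terminate, form a null set. This proves (16).

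For sharpness, apply Lemma 4 with $\bar E=\xi'\varrho(\bar u)(I-\bar u\bar u^T)$, where $\xi'\in[0,1)$ is close to $\xi$. ∎

On a quadratic, the upper bound needs no restriction on the step lengths, and the condition on the start is explicit.

**Theorem 4:** Let $f$ be a strictly convex quadratic. Suppose that no eigenvector of $E_0$ with nonzero eigenvalue is orthogonal to $G_*^{1/2}(x_0-x^*)$. Then every infinite BFGS sequence with positive step lengths satisfies

$$\lim_{k\to\infty}\|E_k\|\le\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}.$$

**Proof:** In the normalized variables $g=x$ and $E_+=QEQ$. We first show that the hypothesis persists. Suppose that $E_+v=\mu v$, with $\mu\ne0$ and $v^Tg_+=0$. Then $v\perp u$, so $v^Tg=0$ and $Ev=\mu v+\xi u$ for some $\xi$. Now $0=v^Tp=\xi u^Tg$ forces $\xi=0$. Thus $v$ violates the hypothesis at the previous index.

Put $w=Eg=p-g$, so that $Hw=tz$. Since $E_+$ annihilates $s$ and $p$,

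$$w_+=E_+g=E_+(p-w)=-E_+w.$$

Assume $\gamma>0$. Choose $\nu\in(0,\gamma)$ above every $\gamma_j$ that is smaller than $\gamma$. For large $k$, the projectors $\Pi_k$ of (c) are defined with a fixed gap, and the hypothesis gives $\Pi_kw_k\ne0$. Moreover,

$$\|(E_+-E)\Pi\|\le3\|E\|\,|\Pi u|\le C|\Pi z|\le C|\Pi w|/t.$$

By (c), $|(\Pi_+-\Pi)w|\le C|z|\,|\Pi w|$. The singular values belonging to $\Pi_+$ decrease to $\gamma$, so

$$|\Pi_+w_+|\ge\gamma(1-C|z|)\,|\Pi w|.$$

Since $z_k\to0$ and $|w_k|\le\|E_0\|\,|x_k|$, the result follows. ∎

**Remark:** Theorem 4 applies to Zhang's algorithm for all $\sigma,\beta,\delta,M$. With $B_0=I$, its hypothesis holds whenever $G_*$ has simple eigenvalues and $x_0-x^*$ has a nonzero component along each eigenvector.

## CONCLUSION

Under H1-H3, the adaptive initial step affects the BFGS matrices in the following ways.

- Nonterminating runs converge Q-linearly with an exact factor $\rho$. The matrices can fail to converge only if $n\ge3$ and $\rho$ is a limiting singular value of $E_k$.
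- This failure occurs on quadratics. The dependence of the step length on the direction sustains a rotation of order $1/k$ per iteration.
- If H4 also holds, then for almost every start the matrices do not tend to the Hessian. Nevertheless, all limit points of the eigenvalues of $G_*^{-1}B_k$ lie in $[1/(1+\rho),\,1/(1-\rho)]$.

Theorems 2 and 3 allow $B_0$ to vary and make no claim for the single choice $B_0=I$. We have not proved that the borderline case $\gamma=\rho$ has measure zero, so convergence of the matrices from almost every start remains open for $n\ge3$. The behavior of the matrices on nonquadratic functions when H3 fails is also open, beyond what Lemma 2 gives.

## REFERENCES

Boggs, P.T. and J.W. Tolle, 1994. Convergence properties of a class of rank-two updates. SIAM J. Optimiz., 4(2): 262-287.

Broyden, C.G., 1970. The convergence of a class of double-rank minimization algorithms 2: The new algorithm. J. Inst. Math. Appl., 6(3): 222-231.

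Byrd, R. and J. Nocedal, 1989. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 26(3): 727-739.

Davis, C. and W.M. Kahan, 1970. The rotation of eigenvectors by a perturbation III. SIAM J. Numer. Anal., 7(1): 1-46.

Dennis, J.E. and J.J. Moré, 1974. A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput., 28: 549-560.

Ge, R.P. and M.J.D. Powell, 1983. The convergence of variable metric matrices in unconstrained optimization. Math. Program., 27(2): 123-143.

Grippo, L., F. Lampariello and S. Lucidi, 1986. A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal., 23(4): 707-716.

Lee, J.D., M. Simchowitz, M.I. Jordan and B. Recht, 2016. Gradient descent only converges to minimizers. Proc. Mach. Learn. Res., 49: 1246-1257.

Liu, B., C. Li and Z. Wen, 2026. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596.

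Shi, Z.J. and J. Shen, 2006. Convergence of nonmonotone line search method. J. Comput. Appl. Math., 193(2): 397-412.

Shub, M., 1987. Global Stability of Dynamical Systems. Springer, New York.

Stoer, J., 1984. The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden. Numer. Math., 44: 37-52.

Ważewski, T., 1947. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. Ann. Soc. Polon. Math., 20: 279-313.

Zhang, J., 2013. Global convergence of a new nonmonotone algorithm. Res. J. Appl. Sci. Eng. Technol., 5(15): 3968-3974.

**Correction to the proof of Lemma 4:** The first sentence of its second paragraph wrongly says that $\Delta z_0$ vanishes and should be disregarded. Only $\Delta t_0$ and $\Delta u_0$ vanish. Since $z=H(u-g/t)$ and the vector $u-g/t=Bz$ is common to both runs, $|\Delta z_0|\le C\varepsilon\|\Delta E_0\|\le C\varepsilon D_*$. The rest of that proof uses only this bound, and no statement changes.
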